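\documentclass{amsproc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Global minimizers by thresholding]{Convergence of thresholding iterations to global minimizers in interface related optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discretized interface related optimization problems in which the phases are represented by characteristic functions and the perimeter by a Gaussian convolution. Wang, Zeng and Zhang proved that limit points of the iterative convolution thresholding method are local minimizers when the thresholding has no ties. We first remove this hypothesis by a small change of the thresholding rule. We then pass from local to global minimizers. If the phase volumes in cells of size comparable to the kernel width are fixed at those of a global minimizer, and the state variable is sufficiently accurate, thresholding reaches that minimizer from every initial guess in at most $\log_2p+1$ steps, where $p$ is the number of grid points. For a fixed kernel and any fixed number of phases, this gives exact global minimization in time polynomial in $p$, with no condition on ties. The results apply to the multiphase Chan--Vese model and to the regularized local intensity fitting model.
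\end{abstract}

\maketitle

\section{Introduction}

Optimization over the partitions of a domain arises in image segmentation \cite{CV,LKGD}, topology optimization \cite{CLWW} and surface reconstruction \cite{W21}. Available numerical approaches include level set methods \cite{OS}, graph cuts \cite{GPS,BVZ}, convex relaxations \cite{BYT} and threshold dynamics \cite{MBO,EO}. We are concerned with the iterative convolution thresholding method (ICTM) \cite{WLWW,WW}, which belongs to the last family. It describes each phase by its characteristic function and, following Esedoglu and Otto \cite{EO}, replaces the perimeter by a quadratic form in the heat kernel.

With $n\ge2$ phases and $p$ points $x_1,\dots,x_p\in\R^d$, the discretized problem is
\begin{equation}\label{prb}
\min_{u\in C,\ \theta\in\cS}\ \Phi(u,\theta):=h(\theta)+\sum_{i=1}^n\sum_{j=1}^p u_{i,j}f_{i,j}(\theta)+g(u).
\end{equation}
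Here $C$ is the set of matrices in $\{0,1\}^{n\times p}$ whose columns sum to one, and $\hat C$ denotes its convex hull. The set $\cS\subset\R^m$ is closed and convex, $h$ and the $f_{i,j}$ are convex and continuous on $\cS$, and $g$ is concave. In the applications
\begin{equation}\label{g}
g(u)=\sum_{i=1}^n(1-u_i)Ku_i^T,
\end{equation}
where $u_i$ is the $i$-th row of $u$ and
\begin{equation}\label{gauss}
K_{j,l}=\kappa\exp\Big(-\frac{\|x_j-x_l\|^2}{4\tau}\Big).
\end{equation}
On a uniform grid in $[0,1]^d$ one has $\kappa=\kappa_0p^{-2}$, where $\kappa_0>0$ depends only on $d$, $\tau$ and the weight of the perimeter. The ICTM alternates an update of $\theta$ with a thresholding step, which gives each point $j$ a phase $i$ with the smallest score $\nabla_{u_{i,j}}\Phi$.

Wang, Zeng and Zhang \cite{WZZ} established the convergence theory for \eqref{prb}. Their Theorems 7 and 9 show that a limit point of the iteration is a local minimizer on $\hat C\times\cS$, provided that the smallest score at each point is attained by a single phase. Their Theorem 3 allows global minimization in each variable separately, assumes that distinct partitions never have equal energy, and again yields a local minimizer. These results leave three issues open. First, ties are excluded by hypothesis. The sufficient condition \cite[Assumption 2]{WZZ} fails for the Chan--Vese model, where a difference of two scores takes every real value as $\theta$ ranges over $\R^n$. Second, the only bound on the number of steps is $|C|=n^p$. Third, the energy of the limit is not compared with the minimum of \eqref{prb}.

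Later convergence results for related schemes are also local. Li, Metel and Takeda \cite{LMT} modify $k$-means so that it ends at a local minimizer. Pokojovy, Jobe and Lacoste-Julien \cite{PJL} give an $O(1/k)$ rate for its stationarity gap. For thresholding in optimal control, Chambolle, Mazari-Fouquer and Privat \cite{CMP} treat large volume constraints, and Ferreri and Mazari-Fouquer \cite{FM} treat initial guesses near a smooth local minimizer.

As for global minimization, the problem with two phases and fixed $\theta$ is a minimum cut problem \cite{GPS}. With three phases and a general $K$ it contains the NP-hard multiterminal cut problem \cite{DJPSY}. Expansion moves give a factor $2$ approximation \cite{BVZ}, convex relaxation is exact under a uniqueness condition \cite{BYT}, and dense instances have approximation schemes \cite{FK,KS}. Exact polynomial algorithms are known when the concave term has fixed rank \cite{IKI,HOR,AFLS}. The matrix \eqref{gauss}, however, has rank $p$ for distinct points.

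In this paper we address the three issues by changing the module that updates $u$. A one-sided thresholding rule gives the conclusion of \cite[Theorems 7 and 9]{WZZ} without any hypothesis on ties (Theorem~\ref{thm:local}). Our main results, Theorems~\ref{thm:main} and~\ref{thm:alt}, replace local minimizers by global ones. We divide the domain into $N=O(\tau^{-d/2})$ cells and threshold with the volume of each phase prescribed in each cell. When these volumes are those of a global minimizer, every step halves the error, whatever the initial guess. Since $N$ does not depend on $p$, there are only polynomially many volumes to try. We know of no earlier exact polynomial algorithm for \eqref{prb}--\eqref{gauss} with $n\ge3$, even for fixed $\theta$. The degree of the polynomial is large for small $\tau$, so this is a complexity result and not a practical replacement for the ICTM.

Several ingredients are borrowed. One-sided thresholding steps appear in Esedoglu and Jacobs \cite{EJ}. Thresholding with volume constraints is due to Ruuth and Wetton \cite{RW} and, for several phases, to Jacobs, Merkurjev and Esedoglu \cite{JME}. Enumerating volumes over a coarse partition is the method of Frieze and Kannan \cite{FK}, where it gives an additive approximation. That finitely many local averages can determine a solution is familiar in fluid dynamics \cite{JT}. The additional step here is a growth inequality, valid at every global minimizer, which makes the reconstruction from the volumes exact.

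Section~\ref{sec:alg} sets up the framework. Section~\ref{sec:conv} contains the convergence results and a lower bound. Section~\ref{sec:app} treats two segmentation models, and Section~\ref{sec:con} discusses what remains open.

\section{Algorithmic framework}\label{sec:alg}

Except in Section~\ref{sec:local}, $g$ is given by \eqref{g}, where $K$ is any symmetric positive semidefinite matrix with nonnegative entries and positive diagonal. Put
\[
\kappa:=\min_jK_{j,j},\qquad \Sigma:=\sum_{j,l}K_{j,l},\qquad T_*:=\lfloor\log_4(\Sigma/\kappa)\rfloor+1 .
\]
For the kernel \eqref{gauss} we have $\Sigma\le p^2\kappa$, and hence $T_*\le\log_2p+1$.

For a vector or matrix $e$, the symbols $|e|$, $e^+$ and $e^-$ denote the entrywise absolute value, positive part and negative part. For $e,e'\in\R^{n\times p}$ and $u,v\in C$, define
\[
B(e,e'):=\sum_{i=1}^ne_iK(e_i')^T,\qquad D(u,v):=B(|v-u|,|v-u|)^{1/2}.
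\]
Since $\Phi$ is quadratic in $u$,
\begin{gather}
\Phi(v,\theta)=\Phi(u,\theta)+\langle\nabla_u\Phi(u,\theta),v-u\rangle-B(v-u,v-u),\label{taylor}\\
\langle\nabla_u\Phi(u,\theta)-\nabla_u\Phi(v,\theta),e\rangle=2B(v-u,e).\label{graddiff}
\end{gather}
Each column of $|v-u|$ either vanishes or contains exactly two ones. Therefore
\begin{equation}\label{Dbounds}
\kappa\|v-u\|_1\le D(u,v)^2\le2\Sigma,\qquad D(u,v)^2\ge2\kappa\ \text{ if }u\ne v .
\end{equation}

At a minimizer, \eqref{taylor} bounds the linear term from below by $B(v-u,v-u)$, which can be extremely small when $v-u$ oscillates. The next lemma gives a bound without cancellation. It plays the role of the quantitative bathtub principle in \cite{CMP,FM}, but needs no regularity of the interface or the data. Half of the competitors in its proof are expansion moves in the sense of \cite{BVZ}.

\begin{lemma}\label{lem:growth}
Let $\bar u\in C$, $\theta\in\cS$ and $\varepsilon\ge0$ satisfy $\Phi(\bar u,\theta)\le\min_{v\in C}\Phi(v,\theta)+\varepsilon$. Then
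\[
\langle\nabla_u\Phi(\bar u,\theta),v-\bar u\rangle\ge\tfrac14D(\bar u,v)^2-n\varepsilon,\qquad\forall v\in C .
\]
\end{lemma}

\begin{proof}
Write $s=\nabla_u\Phi(\bar u,\theta)$ and $e=v-\bar u$. For a set $A$ of columns, let $e^A$ equal $e$ on $A$ and zero elsewhere. Then $\bar u+e^A\in C$, so \eqref{taylor} gives
\[
\langle s,e^A\rangle\ge B(e^A,e^A)-\varepsilon .
\]
Take $A_i=\{j\mid e_{i,j}=1\}$. The $i$-th row of $e^{A_i}$ is $e_i^+$, and the other rows contribute nonnegative terms to $B$. Thus $\langle s,e^{A_i}\rangle\ge e_i^+K(e_i^+)^T-\varepsilon$. Every nonzero column of $e$ lies in exactly one $A_i$, so summation over $i$ yields
\[
\langle s,e\rangle\ge B(e^+,e^+)-n\varepsilon .
\]
The sets $\{j\mid e_{i,j}=-1\}$ give the same inequality for $e^-$. As $B$ is positive semidefinite,
\[
D(\bar u,v)^2\le2B(e^+,e^+)+2B(e^-,e^-)\le4\big(\langle s,e\rangle+n\varepsilon\big).\qedhere
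\]
\end{proof}

Now partition $\{1,\dots,p\}$ into $N$ sets, called cells. A vector $a\in\R^p$ is \emph{balanced} if $\sum_{j\in Q}a_j=0$ for every cell $Q$.

\begin{assumption}\label{ass1}
Every balanced $a\in\R^p$ satisfies $aKa^T\le\frac1{32}|a|K|a|^T$.
\end{assumption}

This condition involves neither the number of phases nor the data $f_{i,j}$. It is preserved when the cells are refined. For the Gaussian kernel it holds with cells that do not shrink with the mesh.

\begin{proposition}\label{prop:gauss}
Let $K$ be given by \eqref{gauss}. Assumption~\ref{ass1} holds if
\[
\|x_j-x_l\|^2\le\frac{\tau}{8(d+1)}\quad\text{whenever $j$ and $l$ lie in the same cell.}
\]
In particular, for arbitrary points in $[0,1]^d$ one can take
\begin{equation}\label{N}
N\le N_\tau:=\Big\lceil\sqrt{8d(d+1)/\tau}\,\Big\rceil^d .
\end{equation}
\end{proposition}

\begin{proof}
By scaling we may take $\kappa=\tau=1$. Set $k(z)=e^{-\|z\|^2/4}$ and $\gamma(z)=\pi^{-d/4}e^{-\|z\|^2/2}$. The inner product of $\gamma(\cdot-y)$ and $\gamma(\cdot-y')$ in $L^2(\R^d)$ is $k(y-y')$.

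Let $a$ be balanced. Then $a^+$ and $a^-$ have equal mass in each cell and can be coupled cell by cell. This gives finitely many weights $w_r>0$, points $y_r$ and vectors $b_r$, with $\|b_r\|^2\le1/(8(d+1))$, such that
\[
\sum_ja_j^+\delta_{x_j}=\sum_rw_r\delta_{y_r},\qquad \sum_ja_j^-\delta_{x_j}=\sum_rw_r\delta_{y_r+b_r}.
\]
Define $F_t=\sum_rw_r\gamma(\cdot-y_r-tb_r)$ for $t\in[0,1]$. With norms taken in $L^2(\R^d)$,
\[
aKa^T=\|F_0-F_1\|^2,\qquad |a|K|a|^T=\|F_0+F_1\|^2 .
\]
Put $z_{rs}=y_r+tb_r-y_s-tb_s$, so that $\|F_t\|^2=\sum_{r,s}w_rw_sk(z_{rs})$. We have $\nabla^2k(z)=(\frac14zz^T-\frac12I)k(z)$. Consequently
\[
0\le\|\nabla F_t\|^2=-\sum_{r,s}w_rw_s\Delta k(z_{rs})=\sum_{r,s}w_rw_s\Big(\frac d2-\frac{\|z_{rs}\|^2}4\Big)k(z_{rs}).
\]
Using this inequality in the last step below, we obtain
\begin{align*}
\|\partial_tF_t\|^2&=-\sum_{r,s}w_rw_s\,b_r^T\nabla^2k(z_{rs})b_s\\
&\le\frac1{8(d+1)}\sum_{r,s}w_rw_s\Big(\frac12+\frac{\|z_{rs}\|^2}4\Big)k(z_{rs})\le\frac1{16}\|F_t\|^2 .
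\end{align*}
Gronwall's inequality gives $\|F_t-F_{1/2}\|\le(e^{1/8}-1)\|F_{1/2}\|\le\frac17\|F_{1/2}\|$ for $t\in[0,1]$. Hence $\|F_0-F_1\|\le\frac27\|F_{1/2}\|$ and $\|F_0+F_1\|\ge\frac{12}7\|F_{1/2}\|$, so that $aKa^T\le\frac1{36}|a|K|a|^T$. For \eqref{N}, divide $[0,1]^d$ into $N_\tau$ equal cubes.
\end{proof}

The \emph{volume vector} $c(u)$ of $u\in C$ lists the integers $\sum_{j\in Q}u_{i,j}$ for all phases $i$ and cells $Q$. Let $\mathcal V_*$ be the set of all volume vectors. By the inequality of arithmetic and geometric means,
\begin{equation}\label{count}
|\mathcal V_*|\le\prod_Q(|Q|+1)^{n-1}\le(1+p/N)^{(n-1)N}.
\end{equation}
For $c\in\mathcal V_*$ put $C(c):=\{u\in C\mid c(u)=c\}$. The difference of two elements of $C(c)$ has balanced rows. Assumption~\ref{ass1} and the Cauchy--Schwarz inequality for $B$ therefore give
\begin{equation}\label{small}
B(v-u,v'-u)\le\tfrac1{32}D(u,v)D(u,v'),\qquad\forall u,v,v'\in C(c).
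\end{equation}

A \emph{constrained thresholding step} at $\theta$ takes $u^t\in C(c)$ to
\begin{equation}\label{step}
u^{t+1}\in\argmin_{v\in C(c)}\ \langle\nabla_u\Phi(u^t,\theta),v\rangle ,
\end{equation}
with ties broken arbitrarily. By \eqref{taylor} it does not increase $\Phi(\cdot,\theta)$. It requires the same convolutions as an ICTM step, followed by one assignment problem in each cell. For two phases the assignment is a sort, and in general it takes $O(|Q|^3)$ operations; see also \cite{JME}. Throughout, operations are arithmetic operations and comparisons on the input numbers.

\section{Convergence results}\label{sec:conv}

We consider three combinations of modules:
\begin{itemize}
\item[1.] an approximate stationary point in $\theta$ and one-sided thresholding in $u$;
\item[2.] a finite sample of values of $\theta$ and constrained thresholding in $u$;
\item[3.] a global minimizer in $\theta$ and constrained thresholding in $u$.
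\end{itemize}
The first leads to a local minimizer and the other two to a global one. The second suits state variables of fixed dimension. The third allows their dimension to grow with $p$.

\subsection{Convergence analysis for inexact Stationary $\theta$ \& One-sided $u$ case}\label{sec:local}

Here $g$ is any continuously differentiable function for which some $\kappa>0$ satisfies
\begin{equation}\label{gap}
g(v)\le g(u)+\langle\nabla g(u),v-u\rangle-2\kappa|A|
\end{equation}
whenever $v$ arises from $u\in C$ by moving a set $A$ of points into one phase from the other phases. Since $C$ is finite, every strictly concave $g$ has this property, which covers the setting of \cite{WZZ}. For \eqref{g} one can take $\kappa=\min_jK_{j,j}$. Indeed, each row of $v-u$ has one sign, so $B(v-u,v-u)=D(u,v)^2\ge2\kappa|A|$.

Let $\ell_u(j)$ be the phase of point $j$ in $u$. We keep the two $\theta$-updates of \cite{WZZ}. The first requires, for a sequence $\varepsilon_k\to0$,
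\begin{equation}\label{inexact}
\begin{gathered}
\Phi(u^{k+1},\theta^{k+1})\le\Phi(u^{k+1},\theta^k),\\
\mathrm{dist}\big(0,\partial_\theta\Phi(u^{k+1},\theta^{k+1})+\mathcal N_\cS(\theta^{k+1})\big)\le\varepsilon_{k+1},
\end{gathered}
\end{equation}
where $\mathcal N_\cS$ is the normal cone. The second applies when $\nabla_\theta\Phi(u,\cdot)$ is $L_\theta$-Lipschitz for every $u\in C$:
\begin{equation}\label{pg}
\theta^{k+1}=\mathrm{Proj}_\cS\big(\theta^k-\alpha\nabla_\theta\Phi(u^{k+1},\theta^k)\big),\qquad0<\alpha<2/L_\theta .
\end{equation}

\begin{algorithm}[ht!]
\begin{flushleft}
{\bf Input:} $(u^0,\theta^0)\in C\times\cS$.

{\bf For} $k=0,1,\dots$

{\bf 1.} Set $u=u^k$. For $i=1,\dots,n$ in turn, update $u$ by moving into phase $i$, simultaneously, all points $j$ with $\ell_u(j)\ne i$ and
\[
\nabla_{u_{i,j}}\Phi(u,\theta^k)<\nabla_{u_{\ell_u(j),j}}\Phi(u,\theta^k)+\kappa .
\]
Call the result $u^{k+1}$.

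{\bf 2.} Compute $\theta^{k+1}$ by \eqref{inexact} or by \eqref{pg}.
\end{flushleft}
\caption{A scheme with inexact Stationary $\theta$ \& One-sided $u$}\label{alg1}
\end{algorithm}

\begin{theorem}\label{thm:local}
Suppose that $\Phi$ is bounded below on $C\times\cS$. Then Algorithm~\ref{alg1} moves at most $(\Phi(u^0,\theta^0)-\inf\Phi)/\kappa$ points in total, counted with repetition, so $u^k$ is eventually equal to some $\bar u\in C$. Every limit point $(\bar u,\bar\theta)$ is a local minimizer of $\Phi$ on $\hat C\times\cS$. If \eqref{pg} is used and a limit point exists, the whole sequence converges.
\end{theorem}

\begin{proof}
When a set $A$ is moved, the linearization of $\Phi$ in $u$ increases by at most $\kappa|A|$. By \eqref{gap}, $\Phi$ decreases by at least $\kappa|A|$. The update \eqref{inexact} does not increase $\Phi$, and \eqref{pg} decreases it by at least $(1/\alpha-L_\theta/2)\|\theta^{k+1}-\theta^k\|^2$. This proves the first assertion. For \eqref{pg} it also gives $\sum_k\|\theta^{k+1}-\theta^k\|^2<\infty$. The distance in \eqref{inexact} is then at most $(1/\alpha+L_\theta)\|\theta^{k+1}-\theta^k\|\to0$, so \eqref{inexact} holds for both updates.

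Let $(\bar u,\bar\theta)$ be a limit point. For large $k$ and all $\theta\in\cS$, convexity gives $\Phi(\bar u,\theta^k)\le\Phi(\bar u,\theta)+\varepsilon_k\|\theta-\theta^k\|$. Thus $\bar\theta$ minimizes $\Phi(\bar u,\cdot)$. No point moves for large $k$, so
\[
\nabla_{u_{i,j}}\Phi-\nabla_{u_{\ell_{\bar u}(j),j}}\Phi\ge\kappa,\qquad\forall j,\ \forall i\ne\ell_{\bar u}(j),
\]
holds at $(\bar u,\theta^k)$ and hence at $(\bar u,\bar\theta)$. These differences remain positive in a convex neighborhood of $(\bar u,\bar\theta)$ of product form. For $(v,\theta)\in\hat C\times\cS$ in that neighborhood, the derivative of $\Phi(\cdot,\theta)$ along the segment from $\bar u$ to $v$ is a combination of the differences with coefficients $v_{i,j}\ge0$. Therefore $\Phi(v,\theta)\ge\Phi(\bar u,\theta)\ge\Phi(\bar u,\bar\theta)$.

For \eqref{pg} and large $k$, the projection inequality, convexity, the descent lemma and the minimality of $\bar\theta$ give
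\[
\langle\theta^k-\theta^{k+1},\bar\theta-\theta^{k+1}\rangle\le\alpha\langle\nabla_\theta\Phi(\bar u,\theta^k),\bar\theta-\theta^{k+1}\rangle\le\frac{\alpha L_\theta}2\|\theta^{k+1}-\theta^k\|^2 .
\]
Hence $\|\theta^{k+1}-\bar\theta\|^2\le\|\theta^k-\bar\theta\|^2+\|\theta^{k+1}-\theta^k\|^2$. The last terms are summable, so $\|\theta^k-\bar\theta\|$ converges, and its limit is zero.
\end{proof}

With $\kappa=\kappa_0p^{-2}$ and a bounded initial energy gap, the number of moves is $O(p^2)$.

\subsection{Convergence analysis for Sampled $\theta$ \& Constrained $u$ case}

In this part $\cS$ is compact. The scheme is given in Algorithm~\ref{alg2}.

\begin{algorithm}[ht!]
\begin{flushleft}
{\bf Input:} a set $\mathcal V\subset\mathcal V_*$, a finite set $\Theta\subset\cS$ and an integer $T\ge1$.

{\bf For} each $(c,\theta)\in\mathcal V\times\Theta$

{\bf 1.} Choose any $u^0\in C(c)$ and perform $T$ steps \eqref{step} at $\theta$.

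{\bf 2.} Record $u^T$ together with a minimizer of $\Phi(u^T,\cdot)$ on $\cS$.

{\bf Output:} a recorded pair with the smallest value of $\Phi$.
\end{flushleft}
\caption{A scheme with Sampled $\theta$ \& Constrained $u$}\label{alg2}
\end{algorithm}

\subsubsection{Analysis of the constrained thresholding}

A growth inequality at $\bar u$ makes the step \eqref{step} contract towards $\bar u$.

\begin{lemma}\label{lem:contr}
Suppose Assumption~\ref{ass1} holds. Let $\bar u\in C(c)$, $\theta\in\cS$ and $\rho\ge0$ satisfy
\begin{equation}\label{growth}
\langle\nabla_u\Phi(\bar u,\theta),v-\bar u\rangle\ge\tfrac18D(\bar u,v)^2-\rho,\qquad\forall v\in C(c).
\end{equation}
Then, for every $u^0\in C(c)$ and $t\ge1$, the iterates \eqref{step} satisfy
\[
D(\bar u,u^t)^2\le2\cdot4^{-t}\Sigma+22\rho,\qquad \Phi(u^t,\theta)\le\Phi(\bar u,\theta)+4^{-t}\Sigma+2\rho .
\]
\end{lemma}

\begin{proof}
Write $D_t=D(\bar u,u^t)$. Since $\bar u$ is admissible in \eqref{step}, we have $\langle\nabla_u\Phi(u^t,\theta),u^{t+1}-\bar u\rangle\le0$. With \eqref{graddiff} and \eqref{small} this gives
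\begin{equation}\label{chain}
\langle\nabla_u\Phi(\bar u,\theta),u^{t+1}-\bar u\rangle\le2B(u^t-\bar u,u^{t+1}-\bar u)\le\tfrac1{16}D_tD_{t+1}.
\end{equation}
Combining \eqref{growth} and \eqref{chain},
\[
\tfrac18D_{t+1}^2-\rho\le\tfrac1{16}D_tD_{t+1}\le\tfrac1{64}D_t^2+\tfrac1{16}D_{t+1}^2 ,
\]
that is, $D_{t+1}^2\le\frac14D_t^2+16\rho$. The first estimate follows by induction, because $D_0^2\le2\Sigma$. By \eqref{taylor} and \eqref{chain},
\[
\Phi(u^t,\theta)-\Phi(\bar u,\theta)\le\tfrac1{16}D_{t-1}D_t\le\tfrac1{16}\big(8\cdot4^{-t}\Sigma+22\rho\big),
\]
which implies the second.
\end{proof}

\subsubsection{Convergence to a global minimizer}

By compactness and continuity there is a finite set $\Theta\subset\cS$ such that
\begin{equation}\label{net}
\min_{\theta\in\Theta}\ \max_{i,j}\ |f_{i,j}(\theta)-f_{i,j}(\theta')|\le\kappa/8,\qquad\forall\theta'\in\cS .
\end{equation}

\begin{theorem}\label{thm:main}
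Suppose Assumption~\ref{ass1} holds.
\begin{itemize}
\item[(i)] Let $(u^*,\theta^*)$ be any global minimizer of \eqref{prb}, and let $\theta\in\cS$ satisfy $|f_{i,j}(\theta)-f_{i,j}(\theta^*)|\le\kappa/8$ for all $i,j$. Then, from every $u^0\in C(c(u^*))$, the iteration \eqref{step} at $\theta$ satisfies $u^t=u^*$ for all $t\ge T_*$.
\item[(ii)] If $\mathcal V=\mathcal V_*$, $T=T_*$ and $\Theta$ satisfies \eqref{net}, then Algorithm~\ref{alg2} records the partition of every global minimizer of \eqref{prb}, and its output minimizes $\Phi$ on $\hat C\times\cS$. The number of thresholding steps is at most
\[
|\Theta|\,(1+p/N)^{(n-1)N}\,T_* .
\]
\end{itemize}
For the kernel \eqref{gauss} on $[0,1]^d$, these statements hold for arbitrary data with $N\le N_\tau$ and $T_*\le\log_2p+1$.
\end{theorem}

\begin{proof}
The partition $u^*$ minimizes $\Phi(\cdot,\theta^*)$ on $C$. By Lemma~\ref{lem:growth} with $\varepsilon=0$ and by \eqref{Dbounds}, every $v\in C$ satisfies
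\[
\langle\nabla_u\Phi(u^*,\theta),v-u^*\rangle\ge\tfrac14D(u^*,v)^2-\tfrac\kappa8\|v-u^*\|_1\ge\tfrac18D(u^*,v)^2 .
\]
Lemma~\ref{lem:contr} with $\rho=0$ gives $D(u^*,u^t)^2\le2\cdot4^{-t}\Sigma<2\kappa$ for $t\ge T_*$. By \eqref{Dbounds}, $u^t=u^*$. This proves (i).

By \eqref{net}, one of the pairs examined by the algorithm consists of $c(u^*)$ and a $\theta$ as in (i). So $u^*$ is recorded, with the value $\min_\cS\Phi(u^*,\cdot)=\Phi(u^*,\theta^*)$. By concavity in $u$, the minima over $C\times\cS$ and $\hat C\times\cS$ agree. The count follows from \eqref{count}, and the last assertion from Proposition~\ref{prop:gauss}.
\end{proof}

When $\cS$ is a single point, Theorem~\ref{thm:main} supplies the global $u$-update that is taken as given in \cite[Algorithm 1]{WZZ}. It also shows that two minimizers of $\Phi(\cdot,\theta)$ with the same volume vector coincide.

\subsubsection{Analysis with rounded volumes}

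If a small error in the energy is allowed, the number of steps does not depend on $p$. For $\varepsilon\in(0,1)$, let $\mathcal V_\varepsilon$ consist of the volume vectors in which, for each cell $Q$, the volumes of the phases $1,\dots,n-1$ are multiples of $q_Q:=\max\{1,\lfloor\varepsilon|Q|\rfloor\}$.

\begin{theorem}\label{thm:approx}
Suppose Assumption~\ref{ass1} holds, $K_{j,l}\le L/p^2$ for all $j,l$, and every $pf_{i,j}$ is $L$-Lipschitz and bounded in absolute value by $L$ on $\cS$. Let $\Theta$ be a maximal $\varepsilon$-separated subset of $\cS$, $\mathcal V=\mathcal V_\varepsilon$ and $T=\lceil\log_4(1/\varepsilon)\rceil$. Then the output of Algorithm~\ref{alg2} has energy at most $\min\Phi+13n^2L\varepsilon$, and the number of thresholding steps is at most
\[
(3/\varepsilon)^{(n-1)N}\,(1+2\,\mathrm{diam}(\cS)/\varepsilon)^m\,\lceil\log_4(1/\varepsilon)\rceil .
\]
\end{theorem}

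\begin{proof}
We have $|Q|/q_Q+1\le3/\varepsilon$, and a comparison of volumes of balls gives $|\Theta|\le(1+2\,\mathrm{diam}(\cS)/\varepsilon)^m$. This proves the count.

Let $(u^*,\theta^*)$ be a global minimizer. Moving at most $(n-1)(q_Q-1)\le n\varepsilon|Q|$ points of each cell into phase $n$ turns $u^*$ into some $\bar u$ with $c(\bar u)\in\mathcal V_\varepsilon$. Moving one point changes the fidelity term and $g$ by at most $2L/p$ each. Hence
\[
\Phi(\bar u,\theta^*)\le\min\Phi+4nL\varepsilon .
\]
Choose $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\varepsilon$. For every $v\in C$, the difference $\Phi(v,\cdot)-\Phi(\bar u,\cdot)$ changes by at most $2L\varepsilon$ between $\theta^*$ and $\theta$. So $\bar u$ minimizes $\Phi(\cdot,\theta)$ up to $(4n+2)L\varepsilon\le5nL\varepsilon$, and Lemma~\ref{lem:growth} gives \eqref{growth} with $\rho=5n^2L\varepsilon$. Since $\Sigma\le L$, Lemma~\ref{lem:contr} shows that the run for $(c(\bar u),\theta)$ ends with $\Phi(u^T,\theta)\le\Phi(\bar u,\theta)+(1+10n^2)L\varepsilon$. Returning to $\theta^*$,
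\[
\Phi(u^T,\theta^*)\le\min\Phi+(4n+3+10n^2)L\varepsilon\le\min\Phi+13n^2L\varepsilon .
\]
The value recorded for $u^T$ is at most $\Phi(u^T,\theta^*)$.
\end{proof}

\subsection{Convergence analysis for Global $\theta$ \& Constrained $u$ case}

Sampling is too expensive when $m$ grows with $p$. It can be replaced by the usual alternation if the cells also resolve the fidelity terms. In this part $\cS$ need not be bounded, and $\R^m$ may carry any inner product.

\begin{assumption}\label{ass2}
There is $\mu>0$ such that $\Phi(u,\cdot)-\frac\mu2\|\cdot\|^2$ is convex on $\cS$ for all $u\in C$. The $f_{i,j}$ are continuously differentiable, and every $e\in\R^{n\times p}$ with balanced rows satisfies
\[
\Big\|\sum_{i,j}e_{i,j}\nabla f_{i,j}(\theta)\Big\|^2\le\frac\mu{16}B(|e|,|e|),\qquad\forall\theta\in\cS .
\]
\end{assumption}

\begin{algorithm}[ht!]
\begin{flushleft}
{\bf Input:} $c\in\mathcal V_*$ and $u^0\in C(c)$.

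{\bf For} $k=0,1,\dots$

{\bf 1.} Set $\theta^k=\argmin_{\theta\in\cS}\Phi(u^k,\theta)$.

{\bf 2.} Obtain $u^{k+1}$ from $u^k$ by one step \eqref{step} at $\theta^k$.
\end{flushleft}
\caption{A scheme with Global $\theta$ \& Constrained $u$}\label{alg3}
\end{algorithm}

\begin{theorem}\label{thm:alt}
Suppose Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $(u^*,\theta^*)$ be any global minimizer of \eqref{prb}. If $c=c(u^*)$, then from every initial guess Algorithm~\ref{alg3} satisfies
\[
D(u^*,u^{k+1})\le\tfrac12D(u^*,u^k),\qquad (u^k,\theta^k)=(u^*,\theta^*)\ \text{ for all }k\ge T_* .
\]
Running it for every $c\in\mathcal V_*$ therefore finds all global minimizers in at most $(1+p/N)^{(n-1)N}T_*$ thresholding steps.
\end{theorem}

\begin{proof}
Write $D_k=D(u^*,u^k)$ and $f=(f_{i,j})$. Integrating the bound of Assumption~\ref{ass2} along the segment from $\theta^k$ to $\theta^*$ gives
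\begin{equation}\label{cross}
\langle f(\theta^*)-f(\theta^k),v-u^*\rangle\le\tfrac14\sqrt\mu\,\|\theta^k-\theta^*\|\,D(u^*,v),\qquad\forall v\in C(c).
\end{equation}
The points $\theta^k$ and $\theta^*$ minimize $\Phi(u^k,\cdot)$ and $\Phi(u^*,\cdot)$. By strong convexity,
\begin{align*}
\mu\|\theta^k-\theta^*\|^2&\le\Phi(u^k,\theta^*)-\Phi(u^k,\theta^k)+\Phi(u^*,\theta^k)-\Phi(u^*,\theta^*)\\
&=\langle f(\theta^*)-f(\theta^k),u^k-u^*\rangle .
\end{align*}
So \eqref{cross} with $v=u^k$ yields $\sqrt\mu\,\|\theta^k-\theta^*\|\le D_k/4$. We now use, in this order, Lemma~\ref{lem:growth}, the minimality in \eqref{step} together with \eqref{graddiff}, and the bounds \eqref{cross} and \eqref{small}:
\begin{align*}
\tfrac14D_{k+1}^2&\le\langle\nabla_u\Phi(u^*,\theta^*),u^{k+1}-u^*\rangle\\
&\le\langle f(\theta^*)-f(\theta^k),u^{k+1}-u^*\rangle+2B(u^k-u^*,u^{k+1}-u^*)\\
&\le\tfrac1{16}D_kD_{k+1}+\tfrac1{16}D_kD_{k+1}.
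\end{align*}
Thus $D_{k+1}\le D_k/2$. For $k\ge T_*$, \eqref{Dbounds} gives $u^k=u^*$, and then $\theta^k=\theta^*$. The last assertion follows from \eqref{count}.
\end{proof}

\subsection{A lower bound on the exponent}

In the class of kernels covered by Assumption~\ref{ass1}, the exponent in Theorem~\ref{thm:main} has the right order in $N$ up to a logarithm. We use a theorem of Marx \cite{Marx}, stated there for partitioned subgraph isomorphism. Under the exponential time hypothesis (ETH), there is no function $\varphi$ such that the satisfiability of $k$ binary constraints over a domain of size $q$ can be decided in time $\varphi(k)q^{o(k/\log k)}$.

\begin{proposition}\label{prop:lower}
Let $n=3$ and let $\cS$ be a single point. Consider instances with integer data, given together with $N$ cells satisfying Assumption~\ref{ass1}. Under ETH, there is no function $\varphi$ such that $\min\Phi$ can be computed in time $\varphi(N)s^{o(N/\log N)}$, where $s$ is the length of the input.
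\end{proposition}

\begin{proof}
Take $k$ constraints $(X_a,X_b)\in R$ on at most $2k$ variables with values in $\{0,\dots,q-1\}$. For each constraint introduce new variables $Y,Z$ and the equations
\[
X_b+Y=q-1,\qquad X_a+qY+Z=q^2-1 .
\]
They force $Z=q-1-X_a+qX_b$, which encodes the pair $(X_a,X_b)$. So $R$ becomes a set of allowed values for $Z$. Say that the variables $X$, $Y$, $Z$ have types $1$, $2$, $3$. Rename all $N\le4k$ variables as $w_Q$, and let them range over $\{0,\dots,M\}$ with $M=q^2$. Let $\Psi(w)$ be the sum of the squared residuals of the equations plus the number of variables $X$, $Z$ with a disallowed value. The constraints are satisfiable exactly when $\min\Psi=0$. Moreover,
\[
\Psi(w)=\sum_Q\psi_Q(w_Q)+\sum_{Q\ne Q'}\beta_{Q,Q'}w_Qw_{Q'},
\]
where $\beta$ is symmetric, nonnegative and integral, and vanishes between variables of equal type. Each $\psi_Q$ has second differences at least $-2$.

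Give each variable a cell $Q$ of $M$ points. Let $K$ equal $\beta_{Q,Q'}$ on $Q\times Q'$ for $Q\ne Q'$, and $\Gamma:=1+\sum_{Q\ne Q'}\beta_{Q,Q'}$ on each $Q\times Q$. The $N\times N$ matrix of block values is diagonally dominant, so $K$ is positive semidefinite. It annihilates balanced vectors, so Assumption~\ref{ass1} holds.

In a cell of type $i$, allow only the phases $i$ and $i+1$ modulo $3$, by giving the third phase a cost larger than the oscillation of all other terms. Let $w_Q$ be the volume of phase $i$. If $Q'$ has type $i+1$, then $(M-w_Q)w_{Q'}$ pairs in $Q\times Q'$ have equal phases. In $Q\times Q$ there are $w_Q^2+(M-w_Q)^2$ such pairs. Therefore
\[
g(u)=\sum_{Q\ne Q'}\beta_{Q,Q'}w_Qw_{Q'}-2\Gamma\sum_Qw_Q^2+(\text{an affine function of }w).
\]
It follows that $\Psi-g=\sum_Q\chi_Q(w_Q)$, where each $\chi_Q$ has positive second differences. Give the $r$-th point of $Q$ the cost $\chi_Q(r)-\chi_Q(r-1)$ for phase $i$ and the cost $0$ for phase $i+1$. These costs increase with $r$, so the least fidelity cost in $Q$ at volume $w_Q$ is $\chi_Q(w_Q)-\chi_Q(0)$. With $h=0$ we get $\min\Phi=\min\Psi-\sum_Q\chi_Q(0)$. The instance has size polynomial in $k$ and $q$, and the theorem of Marx applies.
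\end{proof}

\subsection{Summary of the convergence results}

None of the following conclusions requires the absence of ties.
\begin{itemize}
\item[1.] With one-sided thresholding, the partition is eventually constant and every limit point is a local minimizer on $\hat C\times\cS$.
\item[2.] With sampled $\theta$ and constrained thresholding, one of at most $|\Theta|(1+p/N)^{(n-1)N}$ runs of length $T_*$ ends at a global minimizer. An energy error $O(\varepsilon)$ needs a number of steps that is polynomial in $1/\varepsilon$ and independent of $p$.
\item[3.] With exact $\theta$-updates and Assumption~\ref{ass2}, a global minimizer is reached without sampling $\theta$.
\end{itemize}

\section{Applications}\label{sec:app}

We verify the hypotheses for the two segmentation models of \cite{WZZ}. In both, $x_j\in[0,1]^d$ and $K$ is given by \eqref{gauss} with $\kappa=\kappa_0p^{-2}$. The number of phases and all model parameters are fixed, and the image is arbitrary.

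\subsection{Application to the Chan--Vese model}

For an image with values $I_j\in[0,1]^r$, the model has $h=0$ and $f_{i,j}(\theta)=\|\theta_i-I_j\|^2/p$. The optimal $\theta_i$ is the mean of the image over phase $i$, and is arbitrary if the phase is empty. We may therefore take $\cS=[0,1]^{nr}$.

\begin{corollary}
For every image, Algorithm~\ref{alg2} computes a global minimizer of the $n$-phase Chan--Vese model in $O(p^{(n-1)N_\tau+nr}\log p)$ thresholding steps, and so in polynomially many operations.
\end{corollary}

\begin{proof}
Each $f_{i,j}$ is $(2\sqrt r/p)$-Lipschitz on $\cS$. Hence \eqref{net} holds for a grid $\Theta$ with covering radius $\kappa_0/(16\sqrt r\,p)$, which has $O(p^{nr})$ points. Apply Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:approx} also applies, with $L=\max\{\kappa_0,2r\}$. Moreover, Proposition~\ref{prop:gauss} allows arbitrary points $x_j$, and Assumption~\ref{ass1} passes to a sum of kernels on a common refinement of the cells. So Theorem~\ref{thm:main} covers, for fixed bandwidths on a bounded feature domain, the fully connected Potts models of \cite{KK}, whose kernels are Gaussian in position and color.

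\subsection{Application to the local intensity fitting model}

For a gray image $I_j\in[0,1]$, take $\cS=[0,1]^{n\times p}$ with the norm $\|\theta\|^2=p^{-1}\sum_{i,l}\theta_{i,l}^2$, and
\[
f_{i,j}(\theta)=\frac\nu{p^2}\sum_{l=1}^pG_\sigma(x_j-x_l)(\theta_{i,l}-I_j)^2,\qquad h(\theta)=\frac\mu2\|\theta-\mathbf 1\|^2 .
\]
Here $G_\sigma$ is a Gaussian window and $\nu,\mu>0$. This is the model of \cite{LKGD} with an added term $h$. That term adds the same constant to the numerator and the denominator of the explicit $\theta$-update, which is the regularized update used in \cite[Section 4.3]{WZZ}.

\begin{corollary}
For every image, Assumptions~\ref{ass1} and~\ref{ass2} hold with a number of cells bounded independently of $p$ and of the image. Hence Algorithm~\ref{alg3}, run for all volume vectors, computes a global minimizer in polynomially many operations.
\end{corollary}

\begin{proof}
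Form the cells by cutting $[0,1]^{d+1}$, which contains the points $(x_j,I_j)$, into cubes of diameter at most $\delta$. In the chosen inner product, $p\nabla f_{i,j}(\theta)$ has the entries $2\nu G_\sigma(x_j-x_l)(\theta_{i,l}-I_j)$ in row $i$ and zeros elsewhere. It is thus a Lipschitz function of $(x_j,I_j)$, with a constant $L'$ depending only on $\nu$, $\sigma$ and $d$. Let $e$ have balanced rows. Subtracting the value at one point of each cell gives
\[
\Big\|\sum_{i,j}e_{i,j}\nabla f_{i,j}(\theta)\Big\|\le\frac{L'\delta}p\|e\|_1 .
\]
All entries of $K$ are at least $\kappa_1p^{-2}$, where $\kappa_1=\kappa_0\exp(-d/(4\tau))$. So $B(|e|,|e|)\ge\kappa_1\|e\|_1^2/(np^2)$. Both assumptions therefore hold once
\[
\delta^2\le\min\Big\{\frac\tau{8(d+1)},\ \frac{\mu\kappa_1}{16n(L')^2}\Big\},
\]
and Theorem~\ref{thm:alt} applies.
\end{proof}

\section{Conclusion and discussions}\label{sec:con}

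We have shown that the hypothesis on ties in the convergence theory of \cite{WZZ} can be avoided, and that thresholding can deliver exact global minimizers for any number of phases. For a fixed Gaussian kernel, the difficulty of the partition problem lies in finitely many phase volumes, whose number does not depend on the mesh. Once they are known, $O(\log p)$ steps recover the minimizer.

These statements concern modified thresholding steps. We do not claim that the unmodified ICTM finds global minimizers, and we have not tested the algorithms numerically. Two questions remain. Proposition~\ref{prop:lower} uses block kernels, so the exponent $N_\tau$ might be lowered for the Gaussian kernel by exploiting its decay. Also, the competitors in Lemma~\ref{lem:growth} change the total volumes of the phases. Problems in which these totals are prescribed, as is common in topology optimization, need a different argument.

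\end{document}
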